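# Lower Bounds on the Size of Strong 0-1 Reformulations of the Multicommodity Capacitated Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple choice model with extended linking inequalities, applied to capacitated network design by Frangioni and Gendron, has Θ(nT) inequalities per arc, where n is the number of commodities and T the number of segments. We ask how much smaller a linear program can be if it keeps the flow and 0-1 variables of this model and gives at least the same bound for all nonnegative routing costs and nondecreasing staircase design costs. Arbitrary auxiliary variables are allowed, and no symmetry or arc-by-arc structure is assumed. We prove that Ω(n min{n,T} + T) inequalities per arc are needed in the worst case. Variable disaggregation therefore has optimal worst-case size, up to a constant factor, whenever T ≤ n. A construction based on sorting networks shows that our bound is tight for T log T ≤ n², and within a factor O(log T) for every T. The hardest instances have exponentially spread demands. For integer demands, integer capacity u and T = n, the worst-case size per arc is n min{n, log 2u}, up to a factor O(log n).

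**Keywords:** *Multicommodity Capacitated Network Design, Variable Disaggregation, Extended Formulations, Nonnegative Rank.*

## 1 Introduction

In the *multicommodity capacitated network design problem* (MCND), a set $K$ of $n$ commodities is routed through a directed network $G=(N,A)$. Commodity $k$ has an origin, a destination and a demand $d^k>0$, which may be split among paths. Capacity is bought on each arc in facilities of size $u$, which we take to be the same on all arcs. No arc needs more than $T=\lceil\sum_k d^k/u\rceil$ facilities, and the elements of $S=\{1,\dots,T\}$ are called *segments*.

Let $x_e^k$ be the fraction of commodity $k$ sent on arc $e$, and let $y_e^s=1$ if exactly $s$ facilities are installed on $e$. Frangioni and Gendron [10] study the following model, denoted $B^+$, in which every flow variable has one copy per segment:

$$\min\ \sum_{e\in A}\sum_{k\in K}d^kc_e^kx_e^k+\sum_{e\in A}\sum_{s\in S}g_e^sy_e^s \tag{1}$$

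$$x_e^k=\sum_{s\in S}x_e^{ks}\qquad e\in A,\ k\in K \tag{2}$$

$$(s-1)uy_e^s\le\sum_{k\in K}d^kx_e^{ks}\le suy_e^s\qquad e\in A,\ s\in S \tag{3}$$

$$0\le x_e^{ks}\le y_e^s\qquad e\in A,\ k\in K,\ s\in S \tag{4}$$

$$\sum_{s\in S}y_e^s\le1\qquad e\in A, \tag{5}$$

together with flow conservation for $x$ and integrality of $y$. In [10] the design costs are $g_e^s=sf_e$. The same constraints serve for every staircase cost, which is the purpose of the *multiple choice model* [5, 6]. We call the costs *admissible* if $c\ge0$ and $0\le g_e^1\le\dots\le g_e^T$ for every arc.

The upper bounds in (4) are the *extended linking inequalities*. With them, (2)–(5) describe the convex hull of the solutions for each arc [6, 10]. For linear design costs, the resulting bound equals that of the residual capacity inequalities [14], as shown in [10]. This strength costs $2nT+2T+1$ inequalities per arc, so many that the relaxation is solved in [10] by generating columns and rows.

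There is reason to expect that better auxiliary variables would remove the product $nT$. When all demands equal $u$, the solutions that saturate an arc span the *cardinality indicating polytope* [13]. Following Goemans [11], Kaibel and Pashkovich [12] describe it with $O(n\log n)$ inequalities instead of $\Theta(n^2)$. Pashkovich [15] shows that $\Omega(n\log n)$ are necessary, and that $\Omega(n^2)$ are necessary for *symmetric* formulations. To our knowledge, $\Omega(n\log n)$ is the best earlier lower bound for a single arc with $T=\Theta(n)$ that does not assume symmetry.

Constraints (2)–(5) are also a case of Balas' formulation of a union of polytopes [2]. Conforti, Di Summa and Faenza [4] prove that formulation optimal in its number of *variables*, for certain pairs of polytopes. Vielma [17] studies the size of formulations with no auxiliary continuous variables. Quadratic bounds for unions of simplices follow from the results on neighborly polytopes in [9]. None of this settles the present case, where the polytopes are parallel slabs of one box.

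We prove that the product $nT$ cannot be removed. Our bounds apply to *strong formulations*: linear systems that contain the variables $x_e^k$ and $y_e^s$, are valid, and match the bound of $B^+$ for all admissible costs. In the worst case they need $\Omega(n\min\{n,T\}+T)$ inequalities per arc. When $T\to\infty$ and $T/n\to0$, there are instances on which $B^+$ cannot be shrunk by a factor of more than $4+o(1)$. The cause is the spread of the demands. On our networks, for *every* demand vector bounded by $u$, each binary order of magnitude among the demands costs $\Omega(T)$ inequalities per arc.

Section 2 defines strong formulations and recalls their link with nonnegative matrices. Section 3 contains the lower bounds, which are our main contribution. Section 4 assembles known devices into formulations that show these bounds to be tight or nearly so. Section 5 discusses their scope.

For a model $M$ we write $F(M)$, $v(M)$ and $LP(M)$ for the feasible set, optimal value and linear relaxation, as in [10]. We put $d(P)=\sum_{k\in P}d^k$ and $a^+=\max\{a,0\}$, and abbreviate $P\cup\{k\}$ and $P\setminus\{k\}$ as $P+k$ and $P-k$. Asymptotic statements assume $n,T\ge2$.

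## 2 Strong Formulations

An *instance* consists of the network, the commodities and the capacity. A *design* is a pair $(x,y)$ in which $x\in[0,1]^{A\times K}$ satisfies flow conservation and $y$ selects on each arc the least number of facilities that can carry the flow.

Let $M$ be a system of linear equations and inequalities in $(x,y)$ and any further variables. We say that $M$ is a *strong formulation* of the instance if

1. every design extends to a point of $F(M)$;
2. for all admissible costs, the objective (1) is at least $v(LP(B^+))$ on $F(M)$.

The *size* of $M$ is its number of inequalities, including bounds on variables. Equations are not counted, and coefficients are arbitrary real numbers.

The second condition holds whenever the projection of $F(M)$ on $(x,y)$ is contained in that of $F(LP(B^+))$. The definition therefore covers every formulation that combines flow conservation with a description of the convex hull of each arc, whatever costs it is meant for and whatever valid cuts are added. It also covers such formulations in the incremental variables $Y_e^t=\sum_{s\ge t}y_e^s$, since this is an invertible linear change of coordinates.

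We use one direction of Yannakakis' factorization theorem [18].

**Proposition 1** *Let $M$ have size $r$, let $\xi_j$ be finitely many points of $F(M)$, and let $\varphi_i$ be affine functions that are nonnegative on $F(M)$, each vanishing at some $\xi_j$. Then the matrix $(\varphi_i(\xi_j))$ is a sum of $r$ nonnegative matrices of rank at most one.*

**Proof.** Let $\sigma_1,\dots,\sigma_r$ be the slacks of the inequalities of $M$. By Farkas' lemma, $\varphi_i=\mu_{i0}+\sum_l\mu_{il}\sigma_l$ on $F(M)$, with $\mu\ge0$. Evaluating at a point where $\varphi_i$ vanishes gives $\mu_{i0}=0$. The $l$-th matrix is $(\mu_{il}\sigma_l(\xi_j))$. ■

## 3 Lower Bounds

We first show that a certain matrix needs many rank-one terms. We then obtain this matrix, once for almost every arc, from any strong formulation.

### 3.1 A Matrix of Set Differences

Let $L$ be a set of $m\ge1$ commodities, and let $\lambda\ge2$. We say that $L$ is *$\lambda$-separated* if the demands of any two of its members differ by a factor of at least $\lambda$. Put

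$$\gamma(\lambda)=1+\frac{\sqrt2}{\sqrt\lambda-1}.$$

Then $\gamma(2)=3+\sqrt2<9/2$, and $\gamma(\lambda)\to1$ as $\lambda\to\infty$.

Given $h\ge1$, let $\Gamma$ have rows $(s,P)$ and columns $(t,Q)$, where $s,t\in\{0,\dots,h-1\}$ and $P,Q\subseteq L$, and entries

$$\Gamma\big((s,P),(t,Q)\big)=\begin{cases}d(P\setminus Q)&\text{if }s\le t,\\ d(Q\setminus P)&\text{if }s>t.\end{cases} \tag{6}$$

A *test* is a triple $(s,P,k)$ with $k\in P$. It stands for the entry in row $(s,P)$ and column $(s,P-k)$, whose value is $d^k$. We call $s$ its *level*, $d^k$ its *weight*, $P$ its *upper end* and $P-k$ its *lower end*. There are $hm2^{m-1}$ tests.

Consider nonnegative vectors $\alpha$ and $\beta$ such that

$$\alpha(s,P)\,\beta(t,Q)\le\Gamma\big((s,P),(t,Q)\big)\qquad\text{for all }s,t,P,Q. \tag{7}$$

Their *share* of the test $(s,P,k)$ is $\theta(s,P,k)=\alpha(s,P)\beta(s,P-k)/d^k$, a number in $[0,1]$.

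**Proposition 2** *If $L$ is $\lambda$-separated and $\alpha,\beta\ge0$ satisfy (7), then their shares of all tests sum to at most $\gamma(\lambda)2^m$.*

**Proof.** Call a test *active* if its share is positive.

*Step 1. If two active tests have a common end $X$, then $X$ is the upper end of both or the lower end of both, and their levels are equal.*

If $X$ were the upper end of one and the lower end of the other, we would have $\alpha(s,X)\beta(t,X)>0$ for some $s,t$. This contradicts (7), since the corresponding entry of $\Gamma$ is zero.

Suppose now that the levels are $s<s'$. Let $Q$ be the lower end of the test of level $s$, and let $P'$ be the upper end of the test of level $s'$. In either case $Q\subseteq X\subseteq P'$, so

$$\Gamma\big((s',P'),(s,Q)\big)=d(Q\setminus P')=0.$$

But $\alpha(s',P')\beta(s,Q)>0$, again contradicting (7).

In particular, an active test with end $X$ is determined by $X$ and its commodity $k$. Distinct active tests with a common end therefore have weights that differ by a factor of at least $\lambda$.

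*Step 2.* Fix $\tau\in(0,1]$, and let $E_\tau$ be the set of tests with share at least $\tau$. If $X$ is an end of some test in $E_\tau$, let $w(X)$ be the largest weight of such a test. We claim that every $(s,P,k)\in E_\tau$, with $Q=P-k$, satisfies

$$d^k\ge\frac{\tau^2}{2}\min\{w(P),w(Q)\}. \tag{8}$$

This is clear if $d^k$ equals $w(P)$ or $w(Q)$. Otherwise, by Step 1, the set $E_\tau$ contains tests $(s,P,i)$ and $(s,Q+j,j)$ with $d^i=w(P)$, $d^j=w(Q)$ and $i,j\ne k$. Then $i\in Q$ and $j\notin P$, so $(Q+j)\setminus(P-i)=\{i,j\}$. Regrouping four factors and applying (7) twice gives

$$\begin{aligned}\tau^2d^id^j&\le\big[\alpha(s,P)\beta(s,P-i)\big]\big[\alpha(s,Q+j)\beta(s,Q)\big]\\&=\big[\alpha(s,P)\beta(s,Q)\big]\big[\alpha(s,Q+j)\beta(s,P-i)\big]\\&\le d^k(d^i+d^j).\end{aligned}$$

Since $d^id^j/(d^i+d^j)\ge\frac12\min\{d^i,d^j\}$, inequality (8) follows.

*Step 3.* By (8), we can charge each test in $E_\tau$ to an end $X$ for which its weight lies in $[\tau^2w(X)/2,\ w(X)]$. By Step 1, at most $1+\lfloor\log_\lambda(2/\tau^2)\rfloor$ tests are charged to any one of the $2^m$ sets $X$. For an integer $l\ge1$, we have $\log_\lambda(2/\tau^2)\ge l$ exactly when $\tau\le\sqrt2\,\lambda^{-l/2}$. Hence

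$$\sum\theta=\int_0^1|E_\tau|\,d\tau\le2^m\Big(1+\sum_{l\ge1}\sqrt2\,\lambda^{-l/2}\Big)=\gamma(\lambda)2^m.\qquad■$$

If $\Gamma$ is a sum of $r$ nonnegative rank-one matrices, each of them satisfies (7), and their shares of any one test add up to 1. Thus $hm2^{m-1}\le r\gamma(\lambda)2^m$, and we have proved:

**Proposition 3** *If $L$ is $\lambda$-separated, every expression of $\Gamma$ as a sum of nonnegative rank-one matrices has at least $mh/(2\gamma(\lambda))$ terms.*

Counting shares in this way is an application of the self-scaled bound of Fawzi and Parrilo [8]. Brugger [3] illustrates how much the choice of scaling can matter in such bounds, and the use of entries of different orders of magnitude is in the spirit of Shitov's tropical bounds [16]. Step 1 resembles a step of Pashkovich [15], in which each orbit of variables of a symmetric formulation serves at most two cardinalities. Here the separation of the demands, used in Steps 2 and 3, takes the place of symmetry.

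### 3.2 From the Matrix to the Network

For $p\ge2$, the network $G_p$ has a source, a sink and two layers of $p$ nodes. Arcs lead from the source to each node of the first layer, from each node of the first layer to each node of the second, and from each node of the second layer to the sink. All commodities go from the source to the sink.

We call the $p^2$ arcs between the layers *middle arcs*. One of them is designated the *spare arc*, and the other $p^2-1$ are *main arcs*. Since $|A|=p^2+2p$, the main arcs make up a fraction of $A$ that is at least $3/8$ and tends to 1 with $p$.

**Theorem 4** *Consider an instance on $G_p$. Let $L,C_1,\dots,C_h$ be disjoint sets of commodities, where $L$ is $\lambda$-separated and has $m$ elements. Put $W_t=d(C_1\cup\dots\cup C_t)$, with $W_0=0$. Suppose that there are integers $\ell_t$ with*

$$W_t+d(L)\le\ell_tu\le W_{t+1},\qquad t=0,\dots,h-1. \tag{9}$$

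*Then every strong formulation has size at least*

$$\frac{(p^2-1)\,mh}{2\gamma(\lambda)}\ \ge\ \frac{|A|\,mh}{24}.$$

**Proof.** Let $M$ be a strong formulation. We choose the functions and the points for Proposition 1.

*The functions.* Take a main arc $e$ and a row $(s,P)$ of $\Gamma$, and let $J=C_1\cup\dots\cup C_s\cup P$. Set $g_e^l=\min\{lu,d(J)\}$ for $l\in S$. Set $c_{e'}^k=1$ for every $k\in J$ and every middle arc $e'\ne e$. All other costs are zero. These costs are admissible. Let $\varphi_{e,s,P}$ be the objective (1) minus $d(J)$.

Under flow conservation, the variables $x_{e'}^k$ of the middle arcs sum to 1 for each $k$, and so

$$\varphi_{e,s,P}=\sum_{l\in S}\min\{lu,d(J)\}\,y_e^l-\sum_{k\in J}d^kx_e^k. \tag{10}$$

Constraints (3) and (4) give $\sum_{k\in J}d^kx_e^{kl}\le\min\{lu,d(J)\}\,y_e^l$ for every $l$. Hence (10) is nonnegative on $F(LP(B^+))$, that is, $v(LP(B^+))\ge d(J)$. Since $M$ is strong, $\varphi_{e,s,P}\ge0$ on $F(M)$.

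*The points.* Take a main arc $e$ and a column $(t,Q)$. Send through $e$ all of $C_1\cup\dots\cup C_t\cup Q$, together with $\ell_tu-W_t-d(Q)$ units from the commodities in $C_{t+1}$. By (9), this amount lies between $0$ and $d(C_{t+1})$. Send everything else through the spare arc. This defines a design in which $e$ has $\ell_t$ facilities and carries exactly $\ell_tu$ units, while the other main arcs are unused. Let $\xi_{e,t,Q}\in F(M)$ extend it.

*The entries.* Designs satisfy flow conservation, so (10) applies at these points. If $e'\ne e$, then $\varphi_{e,s,P}(\xi_{e',t,Q})=0$. If $e'=e$, there are two cases.

- If $s\le t$, then $d(J)\le W_t+d(L)\le\ell_tu$. The first sum in (10) is $W_s+d(P)$ and the second is $W_s+d(P\cap Q)$. The entry is $d(P\setminus Q)$.
- If $s>t$, then $d(J)\ge W_{t+1}\ge\ell_tu$. The first sum is $\ell_tu$, the whole flow on $e$. The entry is therefore the flow on $e$ of the commodities outside $J$. As $C_1,\dots,C_{t+1}\subseteq J$, this is $d(Q\setminus P)$.

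The matrix in Proposition 1 is thus block diagonal, with $p^2-1\ge3$ blocks equal to $\Gamma$. In particular, every row contains a zero. A nonnegative rank-one matrix that is nonzero in two diagonal blocks is also nonzero outside the diagonal blocks. Each term of the decomposition therefore lies in a single block, and Proposition 3 applies to every block. The last inequality of the statement follows from $p^2-1\ge3|A|/8$ and $2\gamma(\lambda)<9$. ■

The proof uses only concave design costs of the form $\min\{lu,\text{constant}\}$. Condition (9) is easy to meet, and our first consequence needs no special choice of demands.

**Corollary 5** *Consider any instance on $G_p$ with $T\ge5$ and with $d^k\le u$ for all $k$. If $\lfloor\log_2(u/d^k)\rfloor$ takes $\mu$ different values, then every strong formulation has size at least $|A|(\mu-1)\lfloor(T-2)/3\rfloor/48$.*

**Proof.** We may assume $\mu\ge2$. At least $(\mu-1)/2$ of the values are positive and have the same parity. Choose one commodity for each of them. This gives a 2-separated set $L$ with $d(L)\le u(\frac12+\frac18+\cdots)<u$.

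The other commodities have total demand greater than $(T-2)u$. From them we greedily form $h=\lfloor(T-2)/3\rfloor$ groups, each with total demand in $[2u,3u)$. The interval $[W_t+u,W_t+2u]$ contains a multiple of $u$, so (9) holds. ■

**Corollary 6** *Let $n,T\ge2$, and put $h=\min\{T-1,\lfloor n/2\rfloor\}$. There are instances with integer data and exactly $T$ segments on which every strong formulation has at least the following size.*

*(a) $|A|\,n\min\{n,T\}/144$, with $n$ commodities, on any $G_p$.*

*(b) $|A|\,h\min\{\lceil n/2\rceil,\lfloor\log_2(u+1)\rfloor\}/24$, with at most $n$ commodities, on any $G_p$ and for any prescribed integer $u\ge1$.*

*(c) $(1-\varepsilon)|A|(n-T+1)(T-1)/2$, with $n$ commodities, for $T\le n$ and any $\varepsilon>0$, on $G_p$ with $p$ large enough.*

**Proof.** For (a) and (b), let $L$ have demands $1,2,\dots,2^{m-1}$, where $2^m-1\le u$. Let each $C_t$ be a single commodity, of demand $u$ for $t<h$ and of demand $(T-h)u$ for $t=h$. The total demand is $(T-1)u+2^m-1$, so there are $T$ segments, and (9) holds with $\ell_t=t+1$.

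For (a), take $m=n-h$ and $u=2^m$. Then $m\ge n/2$ and $h\ge\min\{n,T\}/3$. For (b), take $m$ to be the minimum in the statement.

For (c), take $m=n-T+1$ demands $1,\lambda,\dots,\lambda^{m-1}$, the capacity $u=\lambda^m$, and $T-1$ groups that each consist of one commodity of demand $u$. Again (9) holds with $\ell_t=t+1$. It remains to choose the integers $\lambda$ and $p$ large. ■

Since $LP(B^+)$ has size $|A|(2nT+2T+1)$, part (c) gives the factor $4+o(1)$ announced in the introduction. When $T$ is very large, a simple rank argument gives a better bound.

**Proposition 7** *Every strong formulation of any instance on $G_p$ has size at least $(p^2-1)T$.*

**Proof.** For a main arc $e$ and $s\in S$, take the function $\sum_{l\ge s}y_e^l$. It is an admissible objective whose bound in $LP(B^+)$ is nonnegative. For a main arc $e$ and $t\in S$, take a design that sends $\min\{tu,d(K)\}$ units through $e$ and the rest through the spare arc. The matrix of Proposition 1 is block diagonal, and its $p^2-1$ blocks are triangular of order $T$ with unit diagonal. Its rank is $(p^2-1)T$. ■

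## 4 Tightness of the Bounds

Corollary 6 stops growing at $T=n$, and it weakens when $u$ is small. We now show that both features are unavoidable.

Fix an arc, drop its index, and let $H$ be the projection of (2)–(5) on $(x,y)$. Flow conservation, together with any system projecting onto $H$ for each arc, is a strong formulation. We build such systems from sorting networks, as in [11, 12]. For integer data we add the chain of carries used by Eén and Sörensson [7] to encode pseudo-Boolean constraints.

### 4.1 Majorization and Sorters

For any demands and any number of segments, let $H^=$ be defined like $H$, with (3) replaced by $\sum_kd^kx^{ks}=suy^s$. Both sets are the convex hulls of their points with integral $y$. Indeed, any solution is a convex combination of the origin and of the points with flows $x^{ks}/y^s$ on segment $s$, for $y^s>0$. Comparing these integral points shows that $H$ is a projection of the set $H^=$ obtained by adding one slack commodity of demand $u$.

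A *list* is a finite family of pairs $(w,\xi)$, with weight $w>0$ and value $\xi\ge0$. Its *profile* is $\Phi(\zeta)=\sum w(\xi-\zeta)^+$, for $\zeta\ge0$. We write $\Lambda\prec\Lambda'$ if the profile of $\Lambda$ is nowhere larger than that of $\Lambda'$ and the two agree at 0. This is weighted majorization. It is transitive, and it is preserved when the same list is added to or removed from both sides.

To *split* a pair $(w,\xi)$ is to replace it by pairs $(w_i,\xi_i)$ with $\sum w_i=w$ and $\sum w_i\xi_i=w\xi$. By convexity, $\Lambda\prec\Lambda'$ whenever $\Lambda'$ arises from $\Lambda$ by splitting.

**Proposition 8** *Let $x\ge0$, $y\ge0$ and $\sum_sy^s\le1$, and put $Y^t=\sum_{s\ge t}y^s$. Then $(x,y)\in H^=$ if and only if $(d^k,x^k)_k\prec(u,Y^t)_t$.*

**Proof.** Let $\Phi$ be the profile of the first list. Agreement at 0 means $\sum_kd^kx^k=u\sum_ssy^s$, which holds on $H^=$.

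Let $(x,y)\in H^=$ and $\zeta\ge0$. Put $P=\{k:x^k>\zeta\}$ and $b_t=\min\{tu,d(P)\}-\min\{(t-1)u,d(P)\}$. Then $0\le b_t\le u$ and $\sum_tb_t\le d(P)$, so

$$\Phi(\zeta)\le\sum_sy^s\min\{su,d(P)\}-\zeta d(P)\le\sum_tb_t(Y^t-\zeta)\le u\sum_t(Y^t-\zeta)^+.$$

Conversely, we seek the numbers $d^kx^{ks}$ as a flow with supplies $d^kx^k$, demands $suy^s$ and arc capacities $d^ky^s$. Consider a cut that has the set $R$ of segments on the sink side, and put $\zeta=\sum_{s\in R}y^s$. Its capacity is at least

$$\sum_kd^k\min\{x^k,\zeta\}+u\sum_{s\notin R}sy^s\ \ge\ \Phi(0)-\Phi(\zeta)+u\sum_t(Y^t-\zeta)^+\ \ge\ \Phi(0).$$

The first inequality uses $\sum_{s\notin R}sy^s=\sum_t\sum_{s\ge t,\,s\notin R}y^s$. The max-flow min-cut theorem now gives the required flow. ■

Take a sorting network with $q$ inputs and $O(q\log q)$ comparators [1]. Put a nonnegative variable on each wire. For a comparator with inputs $\xi,\eta$ and outputs $\xi',\eta'$, impose

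$$\xi'+\eta'=\xi+\eta,\qquad\xi'\ge\xi,\qquad\xi'\ge\eta.$$

We call this system a *sorter*. Every nonnegative input extends to a solution whose output is that input in nonincreasing order. Moreover, if all wires have the same weight, then in every solution the input list precedes the output list in the order $\prec$, because this holds at each comparator by convexity.

### 4.2 Two Constructions

**Proposition 9** *The set $H$ is the projection of a system of size $O(n^2+T\log T)$. If $u$ and the demands are integers, it is also the projection of a system of size $O(n\log n\log 2u+T\log T)$.*

**Proof.** It suffices to describe $H^=$ for the $n+1$ commodities that include the slack commodity.

*The outer system.* Write $d^k=r^k+q^ku$, with $q^k=\max\{0,\lfloor d^k/u\rfloor-1\}$. Then $0<r^k<2u$, and $r^k\ge u$ whenever $q^k>0$. Split $(d^k,x^k)$ into a remainder $(r^k,\xi^k)$ and $q^k$ pieces of weight $u$, all values being new variables in $[0,1]$.

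Let $n'=2(n+1)$. A *core* is a system in $\xi$, in nonnegative variables $Z^1,\dots,Z^{n'}$ and in further variables, such that

- (C1) every solution satisfies $(r^k,\xi^k)_k\prec(u,Z^t)_t$;
- (C2) every $\xi\in[0,1]^{n+1}$ with $\sum_kr^k\xi^k=\sigma u$, for an integer $\sigma$, extends to a solution in which $Z$ consists of $\sigma$ ones followed by zeros.

Given a core, feed $Z$, the values of the pieces of weight $u$, and $T$ zeros into a sorter. Equate its first $T$ outputs to $Y^1,\dots,Y^T$ and the others to zero. Impose $y\ge0$ and $\sum_sy^s\le1$. As $\sum_kq^k\le T$, the size outside the core is $O(n\log n+T\log T)$.

Splitting, (C1) and the sorter together give $(d^k,x^k)_k\prec(u,Y^t)_t$. By Proposition 8, the projection of the system lies in $H^=$.

Conversely, take a point of $H^=$ with integral $y$ and total flow $su$. For each $k$, fill $\min\{q^k,\lfloor d^kx^k/u\rfloor\}$ pieces completely and put the rest of the flow in the remainder, where it fits. The remainders carry a multiple of $u$ in total, so (C2) applies. The sorter then receives a 0-1 vector with exactly $s$ ones and can output $Y$. By convexity, the projection is all of $H^=$.

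*First core.* Use the system defining $H^=$, with demands $r^k$ and $n'$ segments, and let $Z$ be its vector of incremental variables. Property (C1) follows from Proposition 8, property (C2) is immediate, and the size is $O(n^2)$.

*Second core, for integer data.* Let $U=2^b$ be the least power of two with $U\ge2u$. Append the pairs $(U-u,Z^t)$, for $t\le n'$, to the remainders. This gives $n''=3(n+1)$ pairs with integer weights in $[1,U)$.

Split each weight $w$ into $1,2,\dots,2^{a-1}$ and the binary digits of $w-(2^a-1)$, where $a$ is the largest integer with $2^a-1\le w$. Each power of two is used at most twice, and every integer in $[0,w]$ is a sum of some of these pieces. The values of the pieces are variables in $[0,1]$.

For $i=0,\dots,b-1$, set up a sorter with $4n''$ inputs of weight $2^i$. The inputs are the pieces of weight $2^i$, the $2n''$ carries of the previous sorter (none if $i=0$), and zeros. Require outputs $2j-1$ and $2j$ to be equal. Their common value is the $j$-th *carry*, which has weight $2^{i+1}$. Finally, equate the carries of the last sorter to $Z^1,\dots,Z^{n'},0,\dots,0$. The size is $O(b\,n\log n)$.

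In every solution, the $n''$ pairs precede $(U,Z^t)_t$ in the order $\prec$. Subtracting the profile of $(U-u,Z^t)_t$ from both sides gives (C1).

For (C2), by convexity we may assume that $\xi$ is a vertex of $\{\xi\in[0,1]^{n+1}:\sum_kr^k\xi^k=\sigma u\}$. Then every $r^k\xi^k$ is an integer. With $Z$ as prescribed, all pieces can therefore be given values 0 or 1, and those with value 1 have total weight $\sigma u+\sigma(U-u)=\sigma U$. Let every sorter sort its input. At stage $i$, both $\sigma U$ and the weights of the pieces belonging to later stages are divisible by $2^{i+1}$. Hence the number of ones entering the sorter is even, and the pairing equations hold. After the last stage exactly $\sigma$ carries equal one, as required. ■

Let $\rho(n,T)$ be the supremum, over all instances with at most $n$ commodities and with $T$ segments, of the least size of a strong formulation divided by $|A|$. Let $\rho_u(n,T)$ be the same supremum over instances with integer demands and the given integer capacity $u$. Corollary 6, Propositions 7 and 9, and the size of $LP(B^+)$ combine as follows.

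**Theorem 10** *For all $n,T\ge2$,*

$$\rho(n,T)=\Omega\big(n\min\{n,T\}+T\big),\qquad\rho(n,T)=O\big(\min\{nT,\ n^2+T\log T\}\big).$$

*In particular, $\rho(n,T)=\Theta(nT)$ for $T\le n$, and $\rho(n,T)=\Theta(n^2)$ when $T\ge n$ and $T\log T\le n^2$. Moreover, for every integer $u\ge1$,*

$$\rho_u(n,n)=\Omega\big(n\min\{n,\log2u\}\big),\qquad\rho_u(n,n)=O\big(n\min\{n,\ \log n\log2u\}\big).$$

Proposition 9 also explains why Section 3 has to use the values of the entries of $\Gamma$. The zero pattern of $\Gamma$ does not depend on the demands. Take unit demands in $L$, capacity $u=m$, and $h$ further commodities of demand $u$. The calculation in Theorem 4 still produces $\Gamma$ from the functions (10) on $H$. By Propositions 1 and 9, the support of $\Gamma$ is covered by $O(n\log^2n)$ rectangles, where $n=m+h$. No fooling set or rectangle covering argument on $\Gamma$ can therefore give a quadratic bound.

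## 5 Conclusions

When there are at least as many commodities as segments, no strong formulation improves on the worst-case size of $B^+$ by more than a constant factor. The near-linear formulations known for equal demands thus do not extend to general demands. This supports the decision in [10] to generate the model dynamically, since on some instances there is no substantially smaller strong formulation to write down. With more segments than commodities, the worst-case size per arc is $n^2+T$ up to a logarithmic factor, and $B^+$ can be shortened.

The lower bounds concern linear formulations that retain the segment variables, or linearly equivalent ones, and are strong for all admissible costs. We make no claim about models that eliminate these variables, or that only match the bound for the linear design costs $g_e^s=sf_e$. Theorem 10 also leaves two logarithmic gaps, one for $T\log T>n^2$ and one in the dependence on $u$.
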